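\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\td}{\widetilde d}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label={\rm(\roman*)}}

\begin{document}
\title{The Limit Law of the Survival Threshold in Random Graphs with Sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population that grows and diffuses on a graph with absorbing vertices persists when its reaction-to-diffusion ratio exceeds the Dirichlet eigenvalue $\xi$ of the habitat. For the binomial random graph $\mathbb G(n,p)$ with $s$ sinks and $m=n-s$ viable sites, Apollonio, Tora and Vergni proved that $\xi/sp\to1$ when $sp\gg\log n$ and $\lim s/n<1$.

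We determine the fluctuations of $\xi$ for any number of sinks, assuming that $m\to\infty$, that $p$ stays away from $1$ and that $np\ge(1-o(1))\log m$. Below the last range, $\xi=0$ with high probability. Up to negligible errors, $\xi$ is the minimum of two asymptotically independent quantities: a Gaussian one, due to a population spread over the whole habitat, and the smallest degree $\dmin$ of a viable site, shifted by an explicit amount. We also show that $\xi=(1+o(1))\min\{sp,\dmin\}$ with high probability whenever $np\to\infty$, and we locate the transition at which the law $\xi\sim sp$ fails.
\end{abstract}

\section{Introduction}

A population in a bounded habitat gains individuals by reproduction and loses them through the boundary. In the classical KiSS model
\[
\partial_tu=D\nabla^2u+ru,\qquad u|_{\partial H}=0,
\]
the outcome is decided by comparing $\rho=r/D$ with the principal Dirichlet eigenvalue of the habitat $H$. For an interval this gives the critical length $\pi/\sqrt\rho$. On a network the boundary is a set $S$ of sinks. The threshold is then the smallest eigenvalue $\xi$ of the graph Laplacian with the rows and columns of $S$ deleted, a matrix known in control theory as the grounded Laplacian.

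For the binomial random graph with $s$ sinks, the results we know of are laws of large numbers. Pirani and Sundaram \cite{PS} proved that $\xi/sp\to1$ in probability when $np\ge(1+\epsilon)\log n$ and $s\ll\sqrt{np}$. Apollonio, Tora and Vergni \cite{ATV} proved almost sure convergence when $sp\gg\log n$ and $\lim s/n<1$. They also identified $\log n/n$ as the threshold for $\xi>0$ when $s\ll n$. These results leave open whether $sp$ is always the right threshold, how wide the window between extinction and survival is, and what the probability of survival is inside it.

Finer results are available for related quantities. Gaussian limits are known for the top adjacency eigenvalue \cite{FK} and for hitting times of one vertex \cite{LT,OS}. For the Laplacian without sinks, the spectral gap has Gumbel fluctuations when $p$ is fixed \cite{CLO}, and in sparse graphs it is governed by vertices of low degree \cite{DR,Riv}. Aizenman, Shamis and Warzel \cite{ASW} studied the complete graph with an independent random potential. They showed that, as the disorder grows, the extended ground state is overtaken by one that sits at the minimum of the potential. We find the same competition in random habitats. Here the potential is made of the degrees, so it depends on the graph, and the graph may be barely connected.

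Let $m=n-s$, and let $\dmin$ be the smallest degree of a non-sink vertex. Suppose that $m\to\infty$, $\limsup p<1$ and $np\ge(1-o(1))\log m$. Our main result, Theorem~\ref{thm:main}, says that
\[
\xi\approx\min\Big\{sp-\tau+\sqrt{sp(1-p)/m}\;N,\ \ \dmin-\chi\Big\}.
\]
Here $N$ is asymptotically standard normal and independent of $\dmin$, and the shifts $\tau$ and $\chi$ are deterministic. The error is $o(\sqrt{sp/m})$ in the first entry and $o(\sqrt{np/\log m})$ in the second. The theorem covers every $s\ge1$, the connectivity threshold, and the window in which the two entries cross. From it we derive a first-order law valid whenever $np\to\infty$ (Theorem~\ref{thm:lln}) and a description of the two phases (Theorem~\ref{thm:phases}).

\section{Survival in random habitats}

Let $G$ be sampled from $\mathbb G(n,p)$, let $S=\{1,\dots,s\}$ be the set of sinks, and let $U=[n]\setminus S$ and $m=\#U$. The parameters $p=p_n$ and $s=s_n$ depend on $n$, and $1\le s<n$ throughout. The degree of $i\in U$ is $d_i=z_i+\td_i$, where $z_i$ counts its neighbours in $S$ and $\td_i$ those in $U$. Let $D=\diag(d_i)_{i\in U}$, and let $A$ be the adjacency matrix of the graph induced on $U$. The Dirichlet matrix and the Dirichlet eigenvalue are
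\[
M=D-A,\qquad \xi=\lmin(M).
\]
Following \cite{ATV}, the habitat is \emph{healthy} if $\xi\le\rho$ and \emph{deadly} otherwise. We have
\begin{equation}\label{eq:form}
x^\top Mx=\sum_{i\in U}z_ix_i^2+\sum_{\{i,j\}\subseteq U,\ i\sim j}(x_i-x_j)^2 .
\end{equation}
Hence $\xi$ does not decrease when edges are added, and it has a non-negative eigenvector, which we call a \emph{ground state}. Testing on the all-ones vector $\one$ and on coordinate vectors gives the known bounds \cite{PS}
\[
0\le\xi\le\min\{\vartheta,\dmin\},\qquad \vartheta=\frac1m\sum_{i\in U}z_i,\qquad \dmin=\min_{i\in U}d_i .
\]

Let $F$ be the distribution function of $\bin(n-1,p)$ and $\Phi$ that of the standard normal law. Let $k$ be the least integer with $mF(k)\ge1$; it is the typical value of $\dmin$. Put
\[
\Delta=np-k,\qquad \chi=\frac{mk}{n\Delta},\qquad
\sigma=\sqrt{\frac{sp(1-p)}m},\qquad b=\sqrt{\frac{np}{\log m}} .
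\]
We write whp for ``with probability tending to one'', and $O_P$, $o_P$ for orders of magnitude in probability.

\subsection{Recall on probabilistic inequalities}

If $X$ is binomial with mean $\mu$ and variance $V$, then $\E e^X\le e^{2\mu}$. The Chernoff bounds state that $\Pm(X\le\mu-t)\le e^{-t^2/2\mu}$ for $t\ge0$, and that $\Pm(X\ge\mu+t)\le e^{-t^2/3\mu}$ for $0\le t\le\mu$. Rosenthal's inequality gives $\E|X-\mu|^q\le C_q\max\{V,V^{q/2}\}$ for $q\ge2$. We use three further results.

\emph{The Bandeira--van Handel bound} \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $W$ be a symmetric matrix of order $m$ whose entries on and above the diagonal are independent, centered, bounded by $1$ in absolute value and of variance at most $p$. For a universal constant $C$ and all $t\ge0$, its spectral norm satisfies
\begin{equation}\label{eq:bvh}
\Pm\big(\|W\|\ge C\sqrt{mp}+t\big)\le me^{-t^2/C}.
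\end{equation}

\emph{The Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $T$ be a square-integrable function of independent variables $(a_e)$, and let $T^{(e)}$ be its value after $a_e$ is resampled. Then $\Var T\le\sum_e\E(T-T^{(e)})_+^2$.

\emph{Newman's inequality} \cite{New}. Let $X_1,\dots,X_r$ be square-integrable non-decreasing functions of the same independent variables. Then, for all real $t_1,\dots,t_r$,
\begin{equation}\label{eq:newman}
\Big|\E e^{\mathrm i\sum_jt_jX_j}-\prod_j\E e^{\mathrm it_jX_j}\Big|\le\sum_{j\ne l}|t_jt_l|\Cov(X_j,X_l).
\end{equation}

\section{Results}

Our standing assumption for the study of fluctuations is
\begin{equation}\label{A}\tag{A}
m\to\infty,\qquad \limsup_n p<1,\qquad \liminf_n\frac{np}{\log m}\ge1 .
\end{equation}
Under \eqref{A}, $\Delta$ has order $\sqrt{np\log m}$ (Lemma~\ref{lem:tail}).

\begin{theorem}\label{thm:main}
Assume \eqref{A}. There is a deterministic sequence $\tau=\tau_n\ge0$ with the following properties.
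\begin{enumerate}
\item For every $\epsilon>0$, whp
\begin{equation}\label{eq:main}
\min\{\vartheta-\tau-\epsilon\sigma,\ \dmin-\chi-\epsilon b\}\le\xi\le
\min\{\vartheta-\tau+\epsilon\sigma,\ \dmin-\chi+\epsilon b\}.
\end{equation}
\item Let $\rho=\rho_n\ge0$. Suppose that $np\gg\log m$, or that the distance from $\rho+\chi$ to the positive integers is bounded away from zero. Then the habitat is deadly with probability
\begin{equation}\label{eq:prob}
\Pm(\xi>\rho)=\Phi\Big(\frac{sp-\tau-\rho}{\sigma}\Big)\,e^{-mF(\rho+\chi)}+o(1).
\end{equation}
\item We have $\tau=0$ when $2mp<\Delta$. Along the other values of $n$,
\[
\tau=(1+o(1))\,\frac{s(1-p)}m,
\]
and the factor $1+o(1)$ may be dropped if $ns\ll m^3p^2$.
\end{enumerate}
\end{theorem}

The two factors in \eqref{eq:prob} correspond to two ways of surviving. The population can persist on the habitat as a whole, or in a refuge formed by one poorly connected site. The condition on $\rho+\chi$ appears because, for $np=O(\log m)$, the integer $\dmin$ has bounded fluctuations and the right side of \eqref{eq:prob} has jumps. The next theorem does not require \eqref{A}.

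\begin{theorem}\label{thm:lln}
Let $1\le s<n$.
\begin{enumerate}
\item If $m\to\infty$, then $\Pm(\xi>0)=\exp(-me^{-np})+o(1)$.
\item If $np\to\infty$, then for every $\epsilon>0$, whp
\[
(1-\epsilon)\min\{sp,\dmin\}\le\xi\le(1+\epsilon)\min\{sp,\dmin\}.
\]
\item Let $m\to\infty$, $np/\log m\to\theta\in(1,\infty]$ and $s/n\to\alpha\in[0,1]$. Let $a\in(0,1]$ solve $1-a+a\log a=1/\theta$. Then, in probability,
\[
\frac{\xi}{sp}\longrightarrow\begin{cases}1&\text{if }\alpha\le a,\\ a/\alpha&\text{if }\alpha>a.\end{cases}
\]
\item If $np\gg\log n$, then $\xi/sp\to1$ almost surely, however the habitats are coupled.
\end{enumerate}
\end{theorem}

Statements (i) and (iv) contain Theorem~1 of \cite{ATV}, since each assumption in its part (ii) implies $np\gg\log n$. Statement (iii) contains Theorem~3 of \cite{PS}. Statement (iv) is a direct consequence of matrix concentration, a route pointed out in \cite{ATV}, and is included only to complete the comparison. By (iii), $sp$ is not always the threshold. For $np=2\log n$ one finds $a\approx0.187$, and once the fraction of sinks exceeds this value the population survives at ratios $\rho$ well below $sp$.

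\begin{theorem}\label{thm:phases}
Assume \eqref{A}, and let $\phi$ be a ground state whose entries have mean $1$.
\begin{enumerate}
\item If $\liminf mp/\Delta>1$, then $(\xi-sp+\tau)/\sigma$ converges in law to a standard normal variable, and $\frac1m\sum_i(\phi_i-1)^4\to0$ in probability.
\item If $\limsup mp/\Delta<1$, then $\xi=\dmin-\chi+o_P(b)$. For every $\epsilon>0$, whp a set of at most $m^\epsilon$ sites carries a fraction at least $1-\epsilon$ of $\sum_i\phi_i^2$. If also $np\gg\log m$, then for every real $x$
\[
\Pm\Big(\xi>k+x\,\frac{np(1-p)}\Delta\Big)\longrightarrow\exp(-e^x).
\]
\end{enumerate}
\end{theorem}

For instance, in phase (i) a habitat at the threshold $\rho=sp$ of \cite{ATV} is healthy with probability $\Phi\big(\sqrt{s(1-p)/mp}\big)+o(1)$. In the setting of Theorem~\ref{thm:lln}(iii) with $\theta<\infty$, we have $mp/\Delta\to(1-\alpha)/(1-a)$. So $\xi$ is asymptotically normal for $\alpha<a$, while for $\alpha>a$
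\[
\xi=\dmin-\frac{(1-\alpha)a}{1-a}+o_P(1).
\]

The proof compares $\xi$ with the smallest eigenvalue $\beta$ of a rank-one modification of $M$. We compute $\beta$ by splitting off the vertices of exceptional degree, a method taken from \cite{ADK,DR}. The main step is to show that either $\xi$ is close to $\beta$, or the ground state is nearly constant in $\ell^4$. In the second case $\xi$ is the minimum of the Rayleigh quotient over a deterministic set of vectors. The Efron--Stein inequality then shows that it fluctuates like $\vartheta$. This avoids a perturbation series, which is useful because the shift $\tau$ can exceed $\sigma$ by a power of $n$.

\section{Proofs}

We first prove six lemmas, all under \eqref{A}. Put
\[
d=np,\qquad \kappa=mp,\qquad v=sp(1-p),\qquad \ell=\log m,\qquad \Lambda=\max\{\kappa,\Delta\}.
\]
Thus $d=sp+\kappa=b^2\ell$, $b\ge1-o(1)$ and $mv\ge(n-1)p(1-p)\to\infty$. It suffices to prove each limit along a subsequence of any given subsequence. We may therefore assume that either $b\to\infty$ or $b$ is bounded, and that in each case distinction below one case holds for all $n$. If $b$ is bounded, then $d\asymp\ell$ and $p\to0$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large.

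Let $f$ be the mass function of $\bin(n-1,p)$. The ratios
\begin{equation}\label{eq:ratio}
r_j=\frac{f(j-1)}{f(j)}=\frac{j(1-p)}{(n-j)p}=1-\frac{d-j}{(n-j)p}\qquad(1\le j<n)
\end{equation}
increase with $j$. Hence $F(j)/f(j)=1+r_j+r_jr_{j-1}+\cdots$ increases with $j$, and
\begin{equation}\label{eq:geom}
F(j-1)\le r_jF(j)\le(j/d)F(j)\qquad(1\le j\le d).
\end{equation}

\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item $mF(d-2b\ell)\to0$, and $cb\ell\le\Delta\le2b\ell$.
\item For every $\epsilon>0$ there is $\gamma\in(0,1/2)$ such that $mF(k+\gamma\Delta)\le m^\epsilon$.
\item $f(j)\le CF(j)/b$ for all integers $j\ge d-3b\ell$. If $b\to\infty$, then also $F(j)\le e^{C/b}F(j-1)$ for these $j$.
\item If $b$ is bounded and $k\ge cd$, then $mF(k+t)\le C^{t+1}$ for all integers $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Chernoff bound gives $mF(d-2b\ell)\le m^{-1+o(1)}$, so $\Delta\le2b\ell$. The central limit theorem gives $F(d)\to1/2$, so $k\le d$.

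Let $b\to\infty$. By \eqref{eq:ratio}, $r_j\ge1-C/b$ for $j\ge d-4b\ell$. If $j\ge d-3b\ell$, it follows that $f(j-t)\ge cf(j)$ for $0\le t\le b$, which proves (iii). Since $mF(k-1)<1$, we obtain $mF(k+t)\le e^{C(t+1)/b}$ for $t\ge0$. Taking $t=\gamma\Delta$ proves (ii). Taking $t=\Delta$ proves the lower bound in (i).

Let $b$ be bounded, so that (iii) is trivial. Now $F(j)/F(j-1)\le1+2d/j$ for $j\ge1$, which proves (iv). Also $mF(k)\le m^{o(1)}$, because $mF(k)\le3d$ if $k\ge1$ and $mF(0)\le me^{1-d}$. For integers $0\le t\le\min\{\Delta,\gamma d\}$ we get
\[
mF(k+t)\le m^{o(1)}(3d)^t/t!\le m^{o(1)}e^{\gamma d\log(3e/\gamma)} .
\]
As $\Delta\le d\le C\ell$, this proves (ii). If $\Delta\le\gamma d$ for a small enough $\gamma$, then $t=\lfloor\Delta\rfloor$ contradicts $F(d)\to1/2$. This proves (i).
\end{proof}

The marginal laws in the next lemma are classical (see \cite[Chapter 3]{Bol} for extreme degrees). We need them jointly.

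\begin{lemma}\label{lem:joint}
For all real sequences $x=x_n$ and $j=j_n$,
\[
\Pm(\vartheta>sp+x\sigma,\ \dmin>j)=\Phi(-x)\,e^{-mF(j)}+o(1).
\]
Moreover, $\dmin=k+O_P(b)$.
\end{lemma}

\begin{proof}
The variable $N=(\vartheta-sp)/\sigma$ is asymptotically standard normal, since $m\vartheta$ is binomial with variance $mv\to\infty$. We may assume that $j$ is an integer, and that $x$ and $\lambda=mF(j)$ converge in the extended real line. If $j<d-2b\ell$, then $\lambda\to0$ and the formula follows.

Otherwise let $I_i$ be the indicator of $\{d_i\le j\}$ and put $h=\Pm(\bin(n-2,p)=j)$. Then $h\le f(j)/(1-p)\le C\lambda/(mb)$ by Lemma~\ref{lem:tail}(iii). Conditioning on one edge at a time gives $\Cov(I_i,I_{i'})=p(1-p)h^2$ for $i\ne i'$, and $\Cov(z_i,I_i)=-vh$. Also $z_{i'}$ is independent of $I_i$ for $i'\ne i$. Therefore
\[
\sum_{i\ne i'}\Cov(I_i,I_{i'})\le\frac{C\lambda^2p}{b^2}=\frac{C\lambda^2\ell}n,
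\qquad
\sum_i|\Cov(N,I_i)|=\frac{vh}\sigma\le C\lambda\sqrt{\frac\ell m}.
\]
If $\lambda\to\infty$, Chebyshev's inequality gives $\sum_iI_i>0$ whp. If $\lambda$ has a finite limit, apply \eqref{eq:newman} to $N$ and the variables $-I_i$. It shows that $(N,\sum_iI_i)$ converges to a normal variable and an independent Poisson variable with mean $\lim\lambda$. The formula follows in both cases.

By \eqref{eq:geom} and Lemma~\ref{lem:tail}(i), $F(j-1)\le e^{-c/b}F(j)$ for $j\le k+\Delta/2$. Thus $mF(k+t)\ge e^{ct/b}$ and $mF(k-1-t)\le e^{-ct/b}$ for integers $0\le t\le\Delta/2$. As $b=o(\Delta)$, the formula gives $\dmin=k+O_P(b)$.
\end{proof}

We will repeatedly use the following consequences of the two lemmas:
\begin{equation}\label{eq:scales}
\begin{gathered}
c\ell\le\Delta\le\Lambda\le d,\qquad d/\Lambda^2\le C/\ell,\qquad \chi\le\kappa/\Delta,\\
\vartheta=d-\kappa+o_P(\Delta),\qquad \dmin=d-\Delta+o_P(\Delta).
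\end{gathered}
\end{equation}
Let $J$ be the all-ones matrix. Scalars stand for multiples of the identity. Define
\[
W=A-\E A,\qquad K=M+pJ=D+p-W,\qquad \beta=\lmin(K),\qquad y=z-\vartheta\one .
\]
Then $K$ and $M$ agree on $\one^\perp$, $M\one=z$, and
\begin{equation}\label{eq:beta}
\xi\le\beta,\qquad \dmin-\|W\|\le\beta\le\dmin+p .
\end{equation}
For vectors we use the normalized quantities $\langle x,x'\rangle=\frac1m\sum_ix_ix_i'$ and $\|x\|_q=(\frac1m\sum_i|x_i|^q)^{1/q}$. A vector indexed by a subset of $U$ is extended by zero. Put $u_q=\max\{v^{1/q},v^{1/2}\}$, so that $\sqrt v=u_2\le u_4\le u_8\le\sqrt d$.

Take $\gamma$ from Lemma~\ref{lem:tail}(ii) with $\epsilon=1/20$, and let
\[
B=\{i\in U: d_i\le k+\gamma\Delta\},\qquad R=U\setminus B .
\]
The subscripts $B$ and $R$ denote blocks of vectors and matrices.

\begin{lemma}\label{lem:est}
Let $q\in\{2,4,8\}$.
\begin{enumerate}
\item Whp, $\max_i\td_i\le C\Lambda$, $\|W\|\le C\sqrt\Lambda$ and $\|W\|_{q\to q}\le C\Lambda^{7/8}$.
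\item $\|y\|_q=O_P(u_q)$ and $\|y\|_2^2=v+O_P(\sigma\sqrt{1+v})$. Also $\|(D-d)\one\|_2=O_P(\sqrt d)$ and $\|(D-d)y\|_2=O_P(\sqrt{dv})$.
\item Let $\kappa<3\Delta$. Whp $1\le\#B\le m^{1/10}$ and, for all $\lambda\le\dmin+1$, the matrix $K_R-\lambda$ is positive definite with $\|(K_R-\lambda)^{-1}\|_{q\to q}\le C/\Lambda$.
\item Let $\kappa<3\Delta$ and $\Delta\le\ell^3$. Whp no two vertices of $B$ are adjacent or have a common neighbour in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E e^{\td_i}\le e^{2\kappa}$, whp $\max_i\td_i\le2\kappa+2\ell$, and then $\|W\|_{\infty\to\infty}\le C\Lambda$. The bound on $\|W\|$ is \eqref{eq:bvh} with $t=C\sqrt\ell$. Riesz--Thorin interpolation gives $\|W\|_{q\to q}\le C\Lambda^{1-1/q}$.

(ii) The $z_i$ are independent $\bin(s,p)$ variables, and $\|y\|_q\le2\|z-sp\one\|_q$. So the first claim follows from Rosenthal's inequality. Next, $\|y\|_2^2=\|z-sp\one\|_2^2-(\vartheta-sp)^2$. The first term has mean $v$ and variance at most $C(v+v^2)/m$, and the second is $O_P(v/m)$. Finally $\E(d_i-d)^2\le d+1$, and the independence of $z_i$ and $\td_i$ gives
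\[
\E(d_i-d)^2(z_i-sp)^2\le Cv(1+v+\kappa)\le Cvd .
\]
The last two claims follow from Markov's inequality and $\vartheta-sp=O_P(\sqrt v)$.

(iii) We have $\E\#B\le m^{1/20}$ and $\dmin=k+o_P(\Delta)$, which gives the bounds on $\#B$. Whp the diagonal entries of $D_R+p-\lambda$ are at least $\gamma\Delta/2\ge\gamma\Lambda/6$. By (i), $W_R$ has norm $o(\Lambda)$ on $\ell^2$ and on $\ell^q$. The claims follow by a Neumann series.

(iv) For $t=1,2$ we have $\Pm(\bin(n-1-t,p)\le j)\le F(j)/(1-p)^t$. Given $x,x'\in U$, disregard the pair $\{x,x'\}$ and the pairs joining them to a prescribed common neighbour. Their remaining degrees are independent. So the expected number of forbidden configurations is at most
\[
C\big(mF(k+\gamma\Delta)\big)^2(p+mp^2)\le Cm^{-9/10}(\kappa+\kappa^2)\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loc}
If $\kappa<3\Delta$, then $\beta=\dmin-\chi+o_P(b)$.
\end{lemma}

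\begin{proof}
Here $\chi\le3$. If $\Delta>\ell^3$, then $\sqrt\Lambda=o(b)$ and \eqref{eq:beta} suffices. So let $\Delta\le\ell^3$ and work on the events of Lemma~\ref{lem:est}. Put $\Gamma=(K_R-\beta)^{-1}$. The matrix $K-\beta$ is positive semi-definite and singular, hence so is its Schur complement on $B$. This means that
\[
\beta=\lmin(K_B-K_{BR}\Gamma K_{RB}).
\]
By Lemma~\ref{lem:est}(iv), $A_B=0$ and $A_{BR}A_{RB}=\diag(\td_x)_{x\in B}$. The blocks $pJ_B$ and $pJ_{BR}$ have norm at most $p\sqrt{m\#B}\le\kappa m^{-9/20}=o(1)$. With $\Sigma=A_{BR}\Gamma A_{RB}$ we obtain
\begin{equation}\label{eq:schur}
\beta=\lmin(D_B-\Sigma)+o(1),\qquad 0\preceq\Sigma\preceq\frac C\Delta\diag(\td_x)\preceq C' .
\end{equation}
This proves the lemma if $b\to\infty$.

Let $b$ be bounded, so that $\Delta\asymp d\asymp\ell$. If $k=o(d)$, then $\chi\to0$ and $\dmin/\Delta=o_P(1)$. By \eqref{eq:schur}, $\lmin(D_B-\Sigma)$ lies between $(1-C/\Delta)\dmin$ and $\dmin$, and we are done.

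It remains to treat $k\ge cd$. Put $t=\lfloor\log\log d\rfloor$ and $B'=\{x\in U:d_x\le k+t\}\subseteq B$. Lemma~\ref{lem:tail}(iv) gives $\E\#B'\le d^{o(1)}$, and whp $|\dmin-k|\le t/2$. In $D_B-\Sigma$, the block on $B'$ has smallest eigenvalue at most $\dmin$. The block on $B\setminus B'$ is bounded below by $\dmin+t/2-C$, and the off-diagonal block has norm at most $C$. Consequently
\[
\beta=\lmin(D_{B'}-\Sigma_{B'})+O(1/t)+o(1),
\]
and it is enough to show that $\|\Sigma_{B'}-\chi\|=o_P(1)$.

Let $X=A_{RB'}$, so that $\Sigma_{B'}=X^\top\Gamma X$ and $\|X\|\le\sqrt d$. We have
\[
\Gamma=\frac1\Delta-\frac1\Delta\,\Gamma\,(K_R-\beta-\Delta),\qquad
K_R-\beta-\Delta=(D_R-d)+(p+k-\beta)-W_R .
\]
Since $\|\Gamma\|\le C/d$ and $k-\beta=O_P(1)$, whp
\[
\|\Sigma_{B'}-X^\top X/\Delta\|\le Cd^{-3/2}\|(D_R-d)X\|+Cd^{-1/2}.
\]
Given the edges at $x$, the degree of a neighbour of $x$ has the law of $1+\bin(n-2,p)$. Hence
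\[
\E\sum_{x\in B'}\sum_{j\in U,\,j\sim x}(d_j-d)^2\le d(d+1)\,\E\#B'\le d^{2+o(1)} .
\]
The double sum dominates $\|(D_R-d)X\|^2$, so $\|\Sigma_{B'}-X^\top X/\Delta\|=o_P(1)$.

Finally, $X^\top X=\diag(\td_x)_{x\in B'}$. Given $d_x$, the variable $\td_x$ is hypergeometric with mean $d_x\frac{m-1}{n-1}$ and variance at most $d_x$. Thus $\E\sum_{x\in B'}(\td_x-d_x\frac{m-1}{n-1})^2\le d^{1+o(1)}$. Whp $|d_x-k|\le t$ on $B'$, and so $\max_{x\in B'}|\td_x/\Delta-\chi|=o_P(1)$.
\end{proof}

We turn to the Gaussian branch. Fix a sequence $\omega\to\infty$ with $\omega\le\log\ell$. If $ns\ll m^3p^2$, choose it so that also $\omega^4ns\ll m^3p^2$. Consider the deterministic compact set
\[
\C=\big\{\eta\in\mathbb R^U:\ \langle\eta,\one\rangle=0,\ \ \|\eta\|_q\le\omega u_q/\Lambda\ \text{ for }q=2,4\big\}.
\]
By \eqref{eq:scales}, $\|\eta\|_4\to0$ uniformly on $\C$. Define
\[
Q(\eta)=\frac{\langle\one+\eta,M(\one+\eta)\rangle}{1+\|\eta\|_2^2},\qquad
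T=\max_{\eta\in\C}\big(\vartheta-Q(\eta)\big).
\]
Then $T\ge0$ and $\xi\le\vartheta-T$. Equality holds in the latter if some ground state lies in $\one+\C$.

\begin{lemma}\label{lem:gauss}
We have $\Var T=o(\sigma^2)$. If $2\kappa\ge\Delta$, then $T=(1+o_P(1))v/\kappa$. If in addition $ns\ll m^3p^2$, then $T=v/\kappa+o_P(\sigma)$.
\end{lemma}

\begin{proof}
Let $a_e$ be the indicator of the edge $e$. By \eqref{eq:form}, $\vartheta-Q(\eta)=\sum_ea_ew_e(\eta)$, where $w_e=0$ for $e\subseteq S$ and
\[
m(1+\|\eta\|_2^2)\,w_e(\eta)=
\begin{cases}
\|\eta\|_2^2-2\eta_i-\eta_i^2&\text{if }e=\{i,j\},\ i\in U,\ j\in S,\\
-(\eta_i-\eta_j)^2&\text{if }e=\{i,j\}\subseteq U .
\end{cases}
\]
Let $\eta$ be a maximizer. Replacing $a_e$ by an independent copy $a_e'$ lowers $T$ by at most $|a_e-a_e'|\,|w_e(\eta)|$. Given $G$, the mean of $(a_e-a_e')^2$ is at most $a_e+p$. The Efron--Stein inequality yields
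\begin{align*}
\Var T\le\E\sum_e(a_e+p)w_e(\eta)^2
&\le\frac C{m^2}\,\E\sum_{i\in U}(d_i+d)\big(\eta_i^2+\eta_i^4+\|\eta\|_2^4\big)\\
&\le\frac Cm\Big(d+\E\max_{i\in U}d_i\Big)\max_{\eta\in\C}\big(\|\eta\|_2^2+\|\eta\|_4^4\big).
\end{align*}
By Jensen's inequality, $\E\max_id_i\le\log(me^{2d})\le Cd$. Since $u_4^4\le vd$, the maximum over $\C$ is at most $C\omega^4v/\Lambda^2$. By \eqref{eq:scales}, $\Var T\le C\sigma^2\omega^4/\ell=o(\sigma^2)$.

Now let $2\kappa\ge\Delta$, so that $\Lambda\asymp\kappa$. Write $K-\vartheta=\kappa+E$, where
\[
E=(D-d)+(p+sp-\vartheta)-W .
\]
By Lemma~\ref{lem:est}, $\|E-(D-d)\|=O_P(\sqrt d)$ and $\|Ey\|_2=O_P(\sqrt{dv})$, and the vector $\eta_0=-y/\kappa$ belongs to $\C$ whp. For $\eta\in\C$ put $\psi=\eta-\eta_0$. Completing the square gives
\begin{align*}
(1+\|\eta\|_2^2)\big(Q(\eta)-\vartheta\big)&=2\langle y,\eta\rangle+\langle\eta,(\kappa+E)\eta\rangle\\
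&=-\|y\|_2^2/\kappa+\langle\psi,(\kappa+E)\psi\rangle+\langle2\eta-\eta_0,E\eta_0\rangle .
\end{align*}
Put $\delta=\omega^2v\sqrt d/\kappa^2$. The last term is $O_P(\delta)$, uniformly on $\C$. The middle term vanishes at $\eta_0$, and we claim that it is at least $-O_P(\delta)$, uniformly on $\C$. If $v\le1$, this holds because $\kappa+E=K-\vartheta\succeq-\vartheta$ and $\vartheta=O_P(1)$. If $v>1$, then $u_4=\sqrt v$ and
\[
|\langle\psi,E\psi\rangle|\le\|(D-d)\one\|_2\|\psi\|_4^2+O_P(\sqrt d)\|\psi\|_2^2=O_P(\delta).
\]
At $\eta_0$, the factor $1+\|\eta_0\|_2^2$ causes a further error $O_P(v^2/\kappa^3)=O_P(\delta)$. Altogether,
\[
T=\frac{\|y\|_2^2}\kappa+O_P(\delta)=\frac v\kappa+O_P\Big(\frac{\sigma\sqrt{1+v}}\kappa\Big)+O_P(\delta).
\]
The first error is $o_P(v/\kappa)$ because $m$ and $mv$ diverge, and it is $o_P(\sigma)$ by \eqref{eq:scales}. For the second, $\delta\le C\omega^2\ell^{-1/2}v/\kappa$ and $\delta^2/\sigma^2\le\omega^4ns/(m^3p^2)$.
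\end{proof}

\begin{lemma}\label{lem:dich}
Fix $\epsilon>0$. Whp the following holds: if $\xi<\beta-\epsilon b$, then every ground state $\phi$ with $\langle\phi,\one\rangle=1$ lies in $\one+\C$, and $\vartheta-\xi\le\|y\|_2$.
\end{lemma}

\begin{proof}
We work on the events of Lemma~\ref{lem:est} and suppose that $\xi<\beta-\epsilon b$. Put $\eta=\phi-\one$, $t=\vartheta-\xi\ge0$ and $g=\xi\one-z=-y-t\one$. The equation $M\phi=\xi\phi$ reads
\begin{equation}\label{eq:eta}
(M-\xi)\eta=(K-\xi)\eta=g .
\end{equation}
Pairing $M\phi=\xi\phi$ with $\one$ gives $\xi=\langle z,\phi\rangle=\vartheta+\langle y,\eta\rangle$, so $t\le\|y\|_2\|\eta\|_2$. We shall prove that
\begin{equation}\label{eq:goal}
\|\eta\|_q\le\big(Ct+O_P(u_q)\big)/\Lambda\qquad(q=2,4),
\end{equation}
with a bound that does not depend on $\phi$. This suffices. Indeed $\|y\|_2/\Lambda=o_P(1)$, so the case $q=2$ gives $t=o_P(u_2)$. Then $\|\eta\|_q=O_P(u_q/\Lambda)$, so whp $\eta\in\C$ and $t\le\|y\|_2$. Note that $\|g\|_q\le t+O_P(u_q)$.

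\emph{Case 1: $\kappa\ge3\Delta$.} By \eqref{eq:scales}, whp $d_i-\xi\ge\dmin-\vartheta\ge\Lambda/2$ for all $i$. Since $(D+p-\xi)\eta=g+W\eta$ and $\|W\|_{q\to q}=o(\Lambda)$, we get $\|\eta\|_q\le3\|g\|_q/\Lambda$.

In the other two cases $\kappa<3\Delta$. Put $\Gamma=(K_R-\xi)^{-1}$. The rows of \eqref{eq:eta} indexed by $R$ give $\eta_R=\Gamma(g_R+W_{RB}\eta_B)$, whence
\begin{equation}\label{eq:R}
\|\eta_R\|_q\le C\|g\|_q/\Lambda+o(1)\|\eta_B\|_q .
\end{equation}

\emph{Case 2: $\kappa<3\Delta$ and $sp\ge1/4$.} Eliminating $\eta_R$ from \eqref{eq:eta} gives
\[
\eta_B=\big((K-\xi)^{-1}\big)_B\,g',\qquad g'=g_B+W_{BR}\Gamma g_R .
\]
The matrix here has spectral norm at most $1/(\epsilon b)$, and $\|g'\|_8\le2\|g\|_8$. We use $\|x\|_4\le m^{1/4}\|x\|_2$ and H\"older's inequality on the small set $B$:
\[
\|\eta_B\|_2\le\|\eta_B\|_4\le\frac{m^{1/4}}{\epsilon b}\Big(\frac{\#B}m\Big)^{3/8}\|g'\|_8
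\le\frac{2m^{-7/80}}{\epsilon b}\|g\|_8\le\frac{\|g\|_8}\Lambda .
\]
The last step holds because $\Lambda\le6b\ell$. In this case $u_8\le Cu_2$, so \eqref{eq:goal} follows from \eqref{eq:R}.

\emph{Case 3: $\kappa<3\Delta$ and $sp<1/4$.} Now $d-1/4<\kappa<6\sqrt{d\ell}$. So $d=O(\ell)$, $p\to0$, and Lemma~\ref{lem:est}(iv) applies. From $\epsilon b<\beta\le\dmin+p$ we get $\dmin\ge1$. Whp $\xi\le\vartheta\le1/2$, and then $d_x-\xi\ge d_x/2\ge1/2$ for all $x$. Row $x$ of $(M-\xi)\eta=g$ therefore gives
\[
|\eta_x|\le2|g_x|+2\max\{|\eta_j|:j\in U,\ j\sim x\},
\]
where an empty maximum is zero. The vertices of $B$ have disjoint neighbourhoods in $U$, all contained in $R$. Thus $\|\eta_B\|_q\le2\|g_B\|_q+2\|\eta_R\|_q$, and with \eqref{eq:R},
\[
\|\eta\|_q\le C\|g\|_q/\Lambda+C\|g_B\|_q .
\]
To bound $g_B$, note that $|g_x|\le z_x+\vartheta$. The variables $z_x$ and $\td_x$ are independent, and $\Pm(z_x=0)\ge3/4$. Hence
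\[
\E\big(z_x^q\,1_{\{x\in B\}}\big)\le\E z_x^q\cdot\Pm(\td_x\le k+\gamma\Delta)\le CvF(k+\gamma\Delta)\le Cvm^{-19/20}.
\]
Also $\vartheta^q\#B/m=O_P(vm^{-9/10})$. So $\|g_B\|_q=O_P(u_qm^{-1/5})$ for $q=2,4$. Since $\Lambda=O(\ell)$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Put $\tau=0$ when $2\kappa<\Delta$. For the other $n$, let $\tau$ be a median of $T$, or let $\tau=v/\kappa=s(1-p)/m$ if $ns\ll m^3p^2$. By Lemma~\ref{lem:gauss}, statement (iii) holds, and $T=\tau+o_P(\sigma)$ when $2\kappa\ge\Delta$.

\emph{Proof of} (i). By Lemma~\ref{lem:dich} and \eqref{eq:beta}, for every $\epsilon>0$, whp
\begin{equation}\label{eq:sand}
\min\{\vartheta-T,\ \beta-\epsilon b\}\le\xi\le\min\{\vartheta-T,\ \beta\}.
\end{equation}
If $\Delta/2\le\kappa<3\Delta$, then \eqref{eq:main} follows from Lemma~\ref{lem:loc}.

If $\kappa\ge3\Delta$, then by \eqref{eq:scales} and \eqref{eq:beta} both $\beta-\epsilon b$ and $\dmin-\chi-\epsilon b$ exceed $\vartheta+\kappa/2$ whp. All minima in \eqref{eq:main} and \eqref{eq:sand} are then attained by their first entries, and \eqref{eq:main} follows.

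If $\kappa<\Delta/2$, then whp $\vartheta-\xi\ge\vartheta-\dmin\ge\Delta/3>\|y\|_2$. Lemma~\ref{lem:dich} forces $\beta-\epsilon b\le\xi\le\beta$. The minima in \eqref{eq:main} are attained by their second entries, and Lemma~\ref{lem:loc} gives \eqref{eq:main}.

\emph{Proof of} (ii). Put $x=(sp-\tau-\rho)/\sigma$ and $j=\rho+\chi$, and let $j_+=j+\epsilon b$ and $j_-=\max\{0,j-\epsilon b\}$. Note that $\xi>\rho$ implies $\dmin>0$. By (i) and Lemma~\ref{lem:joint},
\[
\Phi(x-\epsilon)e^{-mF(j_+)}-o(1)\le\Pm(\xi>\rho)\le\Phi(x+\epsilon)e^{-mF(j_-)}+o(1).
\]
If $b$ is bounded, the hypothesis on $\rho+\chi$ gives $F(j_-)=F(j_+)$ for small $\epsilon$. If $b\to\infty$, then by Lemma~\ref{lem:tail} either $mF(j_+)\to0$ or $F(j_+)\le e^{C\epsilon}F(j_-)$. In every case the two exponentials differ by at most $C\epsilon+o(1)$. Letting $\epsilon\to0$ gives \eqref{eq:prob}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lln}]
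We begin with (iv). Let $L$ be the Laplacian of $G$, so that $\E L=np-pJ$. By \eqref{eq:bvh} and the Chernoff bounds, $\|L-\E L\|\le\epsilon_nnp$ with probability $1-O(n^{-2})$, where $\epsilon_n=C\sqrt{\log n/np}\to0$. Both matrices annihilate $\one$, so on this event
\[
(1-\epsilon_n)\E L\preceq L\preceq(1+\epsilon_n)\E L .
\]
The block of $\E L$ on $U$ has smallest eigenvalue $sp$. The Borel--Cantelli lemma gives (iv).

For (ii) we pass to subsequences. If $np\gg\log n$, use (iv) and $\xi\le\dmin$. So let $np=O(\log n)$. If $m$ is bounded, then $\dmin-m\le\xi\le\dmin$, and both $\dmin$ and $sp$ equal $(1+o_P(1))np$. Suppose next that $m\to\infty$ and $np-\ell\to-\infty$. Lemma~\ref{lem:joint} at $np=\ell-C$, with $C$ arbitrarily large, and monotonicity in $p$ give $\xi=\dmin=0$ whp.

In the remaining case \eqref{A} holds and we apply \eqref{eq:main}. We have $\sigma=o(sp)$ and $\tau=o(sp)$, so the first entries equal $(1+o_P(1))sp$. If $\dmin=0$ there is nothing to prove. On the event $\dmin\ge1$,
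\[
\chi\le k/\Delta\le(\dmin+O_P(b))/\Delta=o_P(1)\,\dmin .
\]
On this event we also have $b\le C\dmin$ whp, because either $b$ is bounded or $\dmin=(1+o_P(1))d$. Since $\epsilon$ in \eqref{eq:main} is arbitrary, (ii) follows.

For (i), suppose first that $np-\ell\to x\in\mathbb R$. By (ii) and Lemma~\ref{lem:joint},
\[
\Pm(\xi>0)=\Pm(\dmin>0)+o(1)=e^{-m(1-p)^{n-1}}+o(1)\longrightarrow\exp(-e^{-x}).
\]
The cases $x=\pm\infty$ follow by monotonicity in $p$.

For (iii) it suffices, by (ii), to show that $\dmin/np\to a$ in probability. If $\theta=\infty$, this follows from the Chernoff bounds. If $\theta<\infty$, then $p\to0$, and Stirling's formula gives $\log F(xnp)=-(1+o(1))np(1-x+x\log x)$ for fixed $x\in(0,1)$. So $k/np\to a$, and Lemma~\ref{lem:joint} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:phases}]
(i) By \eqref{eq:scales} and \eqref{eq:beta}, whp both $\dmin-\chi$ and $\beta$ exceed $\vartheta+c\kappa$. Then \eqref{eq:main} gives $\xi=\vartheta-\tau+o_P(\sigma)$, and Lemma~\ref{lem:dich} gives $\phi-\one\in\C$ whp. Both claims follow.

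(ii) Whp $\vartheta-\dmin\ge c\Delta$, while $\tau\le Cd/\Delta=o(\Delta)$. So \eqref{eq:main} gives $\xi=\dmin-\chi+o_P(b)$.

Rescale $\phi$ so that $\|\phi\|_2=1$. Pairing $M\phi=\xi\phi$ with $\one$ gives $(\vartheta-\xi)\langle\one,\phi\rangle=-\langle y,\phi\rangle$, so $\langle\one,\phi\rangle=o_P(1)$. Since $M=D+p-W-pJ$ and $\xi\le\dmin$,
\[
\langle\phi,(D-\dmin)\phi\rangle\le\|W\|+\kappa\langle\one,\phi\rangle^2=o_P(\Delta).
\]
For each fixed $\gamma'>0$, the sites with $d_i>k+\gamma'\Delta$ thus carry a fraction $o_P(1)$ of $\sum_i\phi_i^2$. For small $\gamma'$, Lemma~\ref{lem:tail}(ii) and Markov's inequality show that whp there are at most $m^\epsilon$ other sites.

Finally let $b\to\infty$, and put $b'=d(1-p)/\Delta\asymp b$. By \eqref{eq:ratio}, $1-r_j=(1+o(1))/b'$ uniformly for $|j-k|\le b\sqrt\ell$. As $r_j$ increases with $j$, summing the series for $F(j)/f(j)$ gives $F(j)/f(j)=(1+o(1))b'$ for $j=k+O(b)$. Together with $mF(k-1)<1\le mF(k)$, this yields $mF(k+xb')\to e^x$. Since $\chi\le1$, we have $\xi=\dmin+o_P(b')$, and Lemma~\ref{lem:joint} completes the proof.
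\end{proof}

\section{Conclusion}

Under \eqref{A}, the survival threshold of a random habitat is the smaller of two quantities. One is set by the average loss to the sinks and has Gaussian fluctuations. The other is set by the least connected viable site. They exchange roles when the mean number $mp$ of viable neighbours crosses the gap $\Delta$ between the mean and the smallest degree, and formula \eqref{eq:prob} holds on both sides of this point and across it.

Some questions are not settled here. Unless $ns\ll m^3p^2$, the centering $\tau$ is defined as a median and computed only to leading order. For $np=O(\log m)$ we have not resolved the law of $\xi$ near the jumps of \eqref{eq:prob}. For bounded $m$, or for $p\to1$, we have only first-order results. It would also be natural to study sinks chosen after the graph is revealed, and networks with unequal expected degrees.

\begin{thebibliography}{99}
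\bibitem{ASW} M. Aizenman, M. Shamis and S. Warzel, Resonances and partial delocalization on the complete graph, arXiv:1405.3951.
\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, arXiv:1905.03243.
\bibitem{ATV} N. Apollonio, V. Tora and D. Vergni, The critical patch size problem in random graphs, arXiv:2604.00624.
\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44 (2016), 2479--2506.
\bibitem{Bol} B. Bollob\'as, \emph{Random Graphs}, 2nd ed., Cambridge University Press, 2001.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CLO} A. Campbell, K. Luh and S. O'Rourke, Universality for the extreme eigenvalues of Laplacian random matrices, arXiv:2610.09076.
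\bibitem{DR} R. Ducatez and R. Rivier, Spectral gap and embedded trees for the Laplacian of the Erd\H{o}s--R\'enyi graph, arXiv:2309.17292.
\bibitem{FK} Z. F\"uredi and J. Koml\'os, The eigenvalues of random symmetric matrices, \emph{Combinatorica} 1 (1981), 233--241.
\bibitem{LT} M. L\"owe and S. Terveer, A central limit theorem for the average target hitting time for a random walk on a random graph, arXiv:2104.01053.
\bibitem{New} C. M. Newman, Normal fluctuations and the FKG inequalities, \emph{Comm. Math. Phys.} 74 (1980), 119--128.
\bibitem{OS} A. Ottolini and S. Steinerberger, Concentration of hitting times in Erd\H{o}s--R\'enyi graphs, arXiv:2304.04289.
\bibitem{PS} M. Pirani and S. Sundaram, On the smallest eigenvalue of grounded Laplacian matrices, arXiv:1406.2271.
\bibitem{Riv} R. Rivier, PhD thesis, Universit\'e de Gen\`eve, 2023, Chapter 3 (as described in \cite{DR}).
\end{thebibliography}
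\end{document}
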